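# Capital Injections under Fixed Costs: Sharp Asymptotics for the Minimal Probability of Ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor keeps a firm solvent with capital injections drawn from the investor's own risky wealth, paying a fixed fee $\kappa$ and a proportional charge each time. Ruin occurs when either balance becomes negative. We find the exact behaviour of the minimal ruin probability $V(w)$ as total wealth $w\to\infty$. The two cash flows form a light-tailed Lévy process with non-degenerate Gaussian part. The horizon is an independent exponential lifetime, and may be infinite if both drifts are positive.

The answer depends on the Lundberg exponents $R$ of the merged balance and $r$ of the investor alone. If $r<R$, then $V(w)\sim Ce^{-rw}$. If $r=R$, then $V(w)\sim C\sqrt w\,e^{-Rw+\nu\sqrt w}$, and we identify both constants. If $r>R$, then $V(w)\sim P(\log w)\,w^\gamma e^{-Rw}$, where $\gamma$ is explicit and proportional to the fee. The function $P$ is periodic, and is non-constant for all sufficiently large fees. Finally, suppose that transfers are reversible, there is no proportional charge, and both balances fall along the most likely path to ruin. Then $V(w)$ has order $(\log w)^{R\kappa/\log2}e^{-Rw}$.

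## 1 Introduction

Capital held by an investor protects a firm only after it has been transferred, and each transfer carries a charge that does not shrink with its size. Small injections waste money on fees. Large injections leave the investor exposed to losses of their own. Mguni [M] formulated an investment problem with these features, with the aim of bringing fixed transaction costs into the theory of lifetime ruin. That paper studies verification conditions for an associated game and does not estimate the ruin probability.

This paper determines how small the ruin probability can be made. If the two balances were merged, it would be of order $e^{-Rw}$. One might expect a fixed fee, which is negligible beside a large $w$, to alter only the constant in front. This is false. For every positive fee, the Cramér–Lundberg form fails whenever the investor alone is at least as safe as the merged entity, in the sense that $r\ge R$. We identify the forms that replace it.

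### Theoretical Background

Light-tailed ruin probabilities are computed under an exponential change of measure that makes ruin certain [BD, K]. Under this measure, each fee paid before ruin contributes a factor $e^{R\kappa}$. The problem is therefore governed by the number of injections needed on the way to ruin. For $r\ge R$ this number grows with $w$, and its rate of growth determines the correction.

### Organisation

Sec. 2 describes the investment problem and Sec. 3 discusses earlier work. Sec. 4 gives the assumptions and notation, and Sec. 5 states the results. Sec. 6 reduces the problem to an equation in one variable. Secs. 7 and 8 treat the case $r>R$, Sec. 9 the case $r=R$, and Sec. 10 the case $r<R$. Sec. 11 treats reversible transfers and Sec. 12 gives examples. The first-passage estimates are proved in the Appendix.

## 2 Investment Problem

### Description of The Problem

Let $Z=(Z^1,Z^2)$ be a Lévy process on its canonical space, with the augmented natural filtration. A control $u=[\tau_j,\xi_j]_{j\ge1}$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity, possibly equal to infinity, and $\mathcal F_{\tau_j}$-measurable injections $\xi_j\ge0$. The firm's liquidity and the investor's wealth are

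$$X_t=x+Z^1_t+\sum_{\tau_j\le t}\xi_j,\qquad Y_t=y+Z^2_t-\sum_{\tau_j\le t}\big(\kappa+(1+\lambda)\xi_j\big),$$

where $\kappa>0$ and $\lambda\ge0$. The ruin time is $\rho=\inf\{t\ge0:X_t<0\text{ or }Y_t<0\}$. A deficit may thus be covered at the instant it arises.

Multiplying $X,x,Z^1$ and the $\xi_j$ by $1+\lambda$ removes the proportional charge and leaves $\rho$ unchanged. We use these units throughout and take $\lambda=0$.

The investor's lifetime is exponential with rate $\delta\ge0$ and is independent of $Z$. Terms discounted from an infinite time are read as zero, even when $\delta=0$. The minimal probability of ruin, and its minimum over initial allocations, are

$$\psi(x,y)=\inf_u\mathbb E[e^{-\delta\rho}],\qquad V(w)=\inf_{0\le x\le w}\psi(x,w-x).$$

We set $V(w)=1$ for $w<0$. Lemma 6.1 recovers $\psi$ from $V$. In particular, $\psi(0,y)=V(y-\kappa)$.

The two balances, the costs and the failure of either balance as the ruin event are taken from [M]. There are two differences. The balances in [M] are geometric, and so do not reach zero on their own unless a single jump wipes them out. We use the additive cash flows of ruin theory. We also do not model voluntary exit. In the language of controller–stopper games, the stopper is paid only at ruin and simply waits for it.

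## 3 Current Literature

Verification theorems for games of impulse control and stopping are given in [M] and by Campi and De Santis [CD]. Lifetime ruin was studied by Young [Y] without frictions and by Bayraktar and Zhang [BZ] under proportional costs. Ruin asymptotics under optimal frictionless investment are due to Gaier, Grandits and Schachermayer [GGS] and to Hipp and Schmidli [HS]. Luo and Taksar [LT] minimise the cost of injections that carry a fixed fee, but their source of capital is unlimited.

The closest model is that of Ivanovs and Boxma [IB]. In it, two insurers cover each other's deficits, or one covers the other's, at a proportional cost. For independent compound Poisson claims they obtain the Laplace transform of the survival probability. Their model has no fixed fee, and each transfer just covers the deficit.

Two ideas used below have precedents. A distance that shrinks by iterated square roots, with a fixed cost for each stage, appears in Bartroff's work on multistage sampling [B]. Periodic factors produced by iterating a map near an attracting fixed point are familiar from branching processes.

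### Contributions

We obtain asymptotic equivalents for the optimal ruin probability in all three regimes of the injection problem. The two cash flows may be dependent and may jump in either direction. The infimum is over all controls, and no smoothness of the value function is assumed. We are not aware of earlier results in which a fixed cost produces power, periodic, stretched-exponential or logarithmic corrections to a ruin probability.

## 4 Description of The Model

Put $S=Z^1+Z^2$ and $\Lambda(a,b)=\log\mathbb E\,e^{-aZ^1_1-bZ^2_1}$.

### Standing Assumptions

**A.1.** The Gaussian covariance matrix of $Z$ is positive definite.

**A.2.** The set $\{\Lambda<\infty\}$ is open.

**A.3.** Either $\delta>0$, or $\delta=0$ and both components of $Z$ have positive mean.

Assumption A.2 holds, for example, for bounded, Gaussian or exponential jumps. Under these assumptions, $\{\Lambda\le\delta\}$ is a compact convex set with smooth, strictly convex boundary. The two Lundberg exponents $R,r>0$ are the unique positive solutions of

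$$\Lambda(R,R)=\delta,\qquad\Lambda(0,r)=\delta.$$

### Notation

If $\Lambda(a,b)=\delta$, let $\mathbb Q^{a,b}$ be the law with density process $e^{-aZ^1_t-bZ^2_t-\delta t}$ on the uncompleted filtration. Under this law $Z$ is a Lévy process with mean $-\nabla\Lambda(a,b)$. We write

$$\mathbb Q=\mathbb Q^{R,R},\qquad\widetilde{\mathbb Q}=\mathbb Q^{0,r},\qquad(m_1,m_2)=\nabla\Lambda(R,R).$$

Convexity gives $m_1+m_2>0$. If $r\le R$, then $\Lambda(r,r)\le\Lambda(0,r)$, so $Z^1$ has positive mean under $\widetilde{\mathbb Q}$. If $r\ge R$, then $\Lambda(0,R)\le\Lambda(R,R)$, so $m_1>0$. Whenever $m_1>0$ we put

$$\beta=(m_1+m_2)/m_1.$$

For $x,y\ge0$ define

$$T_x=\inf\{t:x+Z^1_t<0\},\qquad\sigma_y=\inf\{t:y+Z^2_t<0\},\qquad D_x=\kappa-S_{T_x}.$$

Thus $D_x$ is the fall in total wealth, including the fee, by the time a buffer $x$ is exhausted. By A.1, $T_0=\sigma_0=0$. The overshoots are $O_x=-x-Z^1_{T_x}$ and $O'_y=-y-Z^2_{\sigma_y}$.

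The investor's stand-alone ruin probability is

$$B(y)=\mathbb E[e^{-\delta\sigma_y}]=e^{-ry}\,\mathbb E_{\widetilde{\mathbb Q}}[e^{-rO'_y}].$$

Lemma A(i) gives Cramér's estimate: there are $c_B,c_I\in(0,1]$ with

$$c_Be^{-ry}\le B(y)\le e^{-ry},\qquad e^{ry}B(y)\to c_I.\tag{1}$$

For $0\le b<R$, let $a(b)$ be the larger root of $\Lambda(\cdot,b)=\delta$. Put $\chi(b)=a(b)-b>0$ and $\mathbb Q_b=\mathbb Q^{a(b),b}$. Under $\mathbb Q_b$ the process $Z^1$ has negative mean. For $\mathcal E\in\mathcal F_{T_x}$, a change of measure gives

$$\mathbb E[e^{-\delta T_x-bS_{T_x}};\mathcal E]=e^{-\chi(b)x}\,\mathbb E_{\mathbb Q_b}[e^{-\chi(b)O_x};\mathcal E].\tag{2}$$

If $r\ge R$, then $\chi$ is smooth and concave on a neighbourhood of $[0,R]$, with $\chi(R)=0$ and $\chi'(R)=-\beta$. If $r>R$, the point $(0,r)$ lies strictly inside the supporting half-plane of $\{\Lambda\le\delta\}$ at $(a(b),b)$. Hence

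$$d(b):=\frac{a(b)+a'(b)(r-b)}r>0\qquad(0\le b\le R).\tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ when $c\le f/g\le C$.

## 5 Statement of Main Results

Assumptions A.1–A.3 are in force, and limits are taken as $w\to\infty$.

**Theorem 5.1 (Power and periodic correction).** *Let $r>R$, and put*

$$\alpha=1-\frac Rr,\qquad q=1-\alpha\beta,\qquad\gamma=\frac{R\kappa}{\log(1/q)}.$$

*Then $q\in(0,1)$. There are $\varepsilon>0$ and a strictly positive Hölder continuous function $P$, with period $\log(1/q)$, such that*

$$V(w)=w^\gamma e^{-Rw}\big(P(\log w)+O(w^{-\varepsilon})\big).$$

*Consider the rule that gives the firm the fraction $\alpha$ of available wealth, initially and whenever its liquidity is exhausted. Its ruin probability is at most a constant multiple of $V(w)$.*

The periodic factor cannot in general be replaced by a constant.

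**Theorem 5.2 (Oscillation).** *Let $r>R$. There are $\omega,\kappa_0>0$, depending only on $\delta$ and the law of $Z$, such that $\max P/\min P\ge e^{\omega\kappa}$ for all $\kappa\ge\kappa_0$.*

We do not know whether $P$ is non-constant for every $\kappa>0$.

**Theorem 5.3 (Stretched-exponential correction).** *Let $r=R$. Put $\bar o=\lim_{x\to\infty}\mathbb E_{\mathbb Q}O_x$ and $s^2=\operatorname{Var}_{\mathbb Q}(S_1-\beta Z^1_1)/m_1$. Then*

$$V(w)\sim C_0\sqrt w\,\exp\Big(-Rw+R\sqrt{2\kappa w/\beta}\Big),$$

*where*

$$C_0=c_I\sqrt{\frac2{\beta\kappa}}\;e^\Theta,\qquad\Theta=\frac{\kappa R^2s^2}{2\beta^2}-R\kappa\Big(\frac12+\frac1\beta\Big)-R\bar o.$$

This case occurs, for instance, whenever $\delta=0$ and $Z^1,Z^2$ are independent with the same law.

**Theorem 5.4 (Classical behaviour).** *Let $r<R$. Put $\ell(x)=c_Ie^{rx}\,\widetilde{\mathbb Q}(T_x=\infty)$ and $\Gamma(x)=e^{r\kappa}\,\mathbb E[e^{-\delta T_x-rS_{T_x}}]$. Then*

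$$V(w)\sim C_*e^{-rw},\qquad C_*=\inf_{x:\,\Gamma(x)<1}\frac{\ell(x)}{1-\Gamma(x)}\in(0,\infty).$$

The last result shows the effect of allowing capital to return to the investor.

**Theorem 5.5 (Reversible transfers).** *Suppose that there is no proportional charge and that the $\xi_j$ may have either sign. Let $V^{\leftrightarrow}$ be the resulting value. If $m_1,m_2>0$, then*

$$V^{\leftrightarrow}(w)\asymp(\log w)^{R\kappa/\log2}\,e^{-Rw}.$$

*This order is attained by dividing wealth in the ratio $m_1:m_2$, initially and whenever either balance is exhausted.*

### Heuristic Analysis

The following picture is not used in the proofs. Let $r>R$. The investor must retain about $(R/r)w$, since otherwise the stand-alone risk greatly exceeds $e^{-Rw}$. The firm can therefore receive about $\alpha w$. Under $\mathbb Q$, total wealth has fallen to about $qw$ when this buffer runs out. Ruin takes $\log w/\log(1/q)$ rounds, and their fees produce $w^\gamma$.

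At $r=R$ the affordable buffer is only of order $\sqrt w$, so the number of rounds is of order $\sqrt w$. With reversible transfers, both balances can be made to run out at nearly the same time. Wealth then falls from $w$ to about $\sqrt w$ in each round, and there are about $\log_2\log w$ rounds.

## 6 Reduction and Verification

For a Borel function $v\ge0$ on $\mathbb R$, define

$$\mathcal Hv(x,y)=\mathbb E[e^{-\delta\sigma_y};\sigma_y<T_x]+\mathbb E[e^{-\delta T_x}v(x+y-D_x);T_x\le\sigma_y],$$

$$\mathcal Av(w,x)=\mathbb E[e^{-\delta T_x}v(w-D_x)].$$

**Lemma 6.1.** *The function $V$ is non-increasing, and $\psi(x,y)=\mathcal HV(x,y)$ for $x,y\ge0$. Moreover $\psi(x,y)\ge B(y)$, and for $0\le x\le w$,*

$$\min\{\mathcal AV(w,x),\,B(w-x)\}\le V(w)\le\mathcal AV(w,x)+B(w-x).\tag{4}$$

*Proof.* Extra wealth can be left with the investor, so $V$ is non-increasing. Every control has $\rho\le\sigma_y$, so $\psi(x,y)\ge B(y)$.

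Start from $(x',w-x')$ with $0\le x'\le x$, and use any control. On $\{T_x<\rho\}$ at least one injection has been made by time $T_x$. Total wealth is then at most $w-D_x$. Conditionally on $\mathcal F_{T_x}$, the remaining injections form a control for the shifted Lévy process. Therefore

$$\mathbb E[e^{-\delta\rho}\mid\mathcal F_{T_x}]\ge e^{-\delta T_x}V(w-D_x).\tag{5}$$

This also holds on $\{\rho\le T_x\}$, since $V\le1$. Take $x'=x$, use (5) on $\{T_x\le\sigma_y\}$, and use $\rho\le\sigma_y$ elsewhere. This gives $\psi\ge\mathcal HV$.

For the reverse inequality, wait until $T_x$. Suppose $T_x\le\sigma_y$, and put $W=x+y-D_x$. If $W<0$, accept ruin. If $W\ge0$, every division of $W$ can be reached by one injection, because the firm's balance is non-positive. Continue with a nearly optimal division and control.

To make this choice measurable, fix $\epsilon>0$. Enumerate a countable dense subset of $[0,\infty)$ that contains $0$ and the positive discontinuities of $V$. Take its first element $w'\le W$ with $V(w')\le V(W)+\epsilon$. Use an $\epsilon$-optimal plan for $w'$ and leave $W-w'$ with the investor. This proves $\psi\le\mathcal HV+2\epsilon$, and the upper bound in (4) follows.

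For the lower bound in (4), allocations $x'\le x$ cost at least $\mathcal AV(w,x)$ by (5). Allocations $x'>x$ cost at least $B(w-x)$. ∎

A *rule* is a Borel map $\pi$ with $0\le\pi(w)\le w$. It gives the firm liquidity $\pi(w)$ initially and at each exhaustion, where $w$ is the wealth available after any fee. The $n$th injection requires $n\kappa\le w+S_{\tau_n}$, with $w$ the initial wealth, so injections cannot accumulate in finite time. Let $V^\pi\ge V$ be the ruin probability under $\pi$, extended by $1$ to $w<0$. The strong Markov property gives

$$V^\pi(w)=\mathcal HV^\pi(\pi(w),w-\pi(w))\qquad(w\ge0).\tag{6}$$

**Lemma 6.2 (Verification).** *Let $v\ge0$ be Borel.*

*(i) Suppose that $v\ge1$ on $(-\infty,0)$, and that $\mathcal Hv(\pi(w),w-\pi(w))\le v(w)$ whenever $w\ge0$ and $v(w)<1$. Then $V^\pi\le v$.*

*(ii) Suppose that $v$ is bounded, tends to $0$ at $+\infty$, and satisfies $v\le V$ on $(-\infty,w_0]$ for some $w_0\ge0$. Suppose that $\inf_{0\le x\le w}\mathcal Hv(x,w-x)-v(w)$ has a positive lower bound on each bounded subset of $(w_0,\infty)$. Then $v\le V$.*

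*Proof.* (i) Let $V_n^\pi$ count only ruin before the $n$th injection. These functions are obtained by iterating (6) from $V_0^\pi=1_{(-\infty,0)}$, and they increase to $V^\pi$. Induction gives $V_n^\pi\le v\wedge1$.

(ii) Suppose $M=\sup(v-V)>0$. A maximising sequence eventually lies in a bounded subset of $(w_0,\infty)$. Since $\mathcal Hv\le\mathcal HV+M$, along that sequence $v+\epsilon\le V+M$ for a fixed $\epsilon>0$. This is a contradiction. ∎

Put $U(w)=e^{Rw}V(w)$. When $m_1>0$, a change of measure gives

$$e^{Rw}\mathcal AV(w,x)=e^{R\kappa}\,\mathbb E_{\mathbb Q}U(w-D_x).\tag{7}$$

## 7 The Power Correction

*Proof of Theorem 5.1.* We have $q=d(R)>0$ by (3), and $q<1$ because $\alpha\beta>0$. Note that $e^{R\kappa}=q^{-\gamma}$.

*Step 1: Upper bound.* Let $\pi(w)=\alpha w$. Suppose that $V^\pi(w)\le Ke^{-bw}$ on $\mathbb R$, where $0\le b<R$. By (6), (1) and (2), for $w\ge0$,

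$$V^\pi(w)\le e^{-Rw}+Ke^{b\kappa}e^{-(b+\alpha\chi(b))w}.$$

Concavity gives $\chi(b)\le\beta(R-b)$, so $b<b+\alpha\chi(b)<R$. The assumed bound therefore also holds with $(b,K)$ replaced by $(b+\alpha\chi(b),\,1+e^{R\kappa}K)$.

Iterate from $(b_0,K_0)=(0,1)$. Then $b_j\uparrow R$ and

$$R-b_{j+1}=q(R-b_j)+O((R-b_j)^2).$$

Hence $R-b_j\le Cq^j$, while $K_j\le Ce^{jR\kappa}$. The choice $j=\lceil\log w/\log(1/q)\rceil$ yields

$$V(w)\le V^\pi(w)\le Cw^\gamma e^{-Rw}\qquad(w\ge1).\tag{8}$$

In particular, $G(w)=U(w)/(w\vee1)^\gamma$ is bounded on $\mathbb R$.

*Step 2: Removal of the optimisation.* Put $x^*=\alpha w+r^{-1}(\gamma+1)\log w$. By (1), $e^{Rw}B(w-x^*)\ge c_Bw^{\gamma+1}$, which exceeds $U(w)$ for large $w$. Thus (4) and (7) give

$$q^{-\gamma}\,\mathbb E_{\mathbb Q}U(w-D_{x^*})\le U(w)\le q^{-\gamma}\,\mathbb E_{\mathbb Q}U(w-D_{\alpha w})+1.\tag{9}$$

Let $x$ be $\alpha w$ or $x^*$. Lemma A(ii) shows that $w-D_x=qw+O(\sqrt w)$ in every $L^p(\mathbb Q)$. Consequently,

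$$(qw)^{-\gamma}\,\mathbb E_{\mathbb Q}U(w-D_x)=\mathbb E_{\mathbb Q}G(w-D_x)+O(w^{-1/2}).$$

By Lemma A(iv), the laws of $D_{x^*}$ and $D_{\alpha w}$ differ by $O(w^{-1/2}\log w)$ in total variation. With $\varepsilon_0=\min(\gamma,1/3)$, we obtain

$$G(w)=\mathbb E_{\mathbb Q}G(w-D_{\alpha w})+O(w^{-\varepsilon_0}).\tag{10}$$

*Step 3: Lower bound.* Put $q_1=(1+q)/2$ and $\underline G(w)=\inf_{[1,w]}G$. This infimum is positive because $V\ge B$. Restrict the left side of (9) to the event $|w-D_{x^*}-qw|\le w^{2/3}$, which has probability $1-O(1/w)$. Applying the resulting bound at each point of $[q_1w,w]$ gives, for large $w$,

$$\underline G(w)\ge(1-Cw^{-1/3})\,\underline G(q_1w).$$

The errors are summable along geometric sequences, so $\inf_{[1,\infty)}G>0$. Together with (8), this proves the assertion about the rule $\pi$.

*Step 4: Regularity.* Put $\varepsilon_1=\varepsilon_0/2$ and

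$$\mathcal K(w)=\sup_{1\le v\le w,\ h\ge0}|G(v+h)-G(v)|\Big(\frac v{1+h}\Big)^{\varepsilon_1}.$$

This is finite for each $w$. We show that it is bounded in $w$.

Let $v$ be large. If $h\ge v$, the expression is bounded because $G$ is bounded. If $h\le v^{1/4}$, it is bounded because (10) and Lemma A(iv) give

$$|G(v+h)-G(v)|\le C(v^{-1/4}+v^{-\varepsilon_0}).$$

Suppose $v^{1/4}<h<v$. On the same path of $Z$, define $v'$ and $h'$ by

$$v'=v-D_{\alpha v},\qquad v'+h'=v+h-D_{\alpha(v+h)}.$$

By Lemma A(ii), with probability at least $1-C/v$ we have $|v'-qv|\le v^{2/3}$ and $|h'-qh|\le h^{2/3}$. On this event $h'>0$, $1\le v'\le q_1v$, and

$$\frac{1+h'}{v'}\le(1+Cv^{-1/12})\frac{1+h}v.$$

Now subtract (10) at $v$ from (10) at $v+h$. Combining the three cases gives

$$\mathcal K(w)\le\max\big\{C,\ (1+Cw^{-1/12})\,\mathcal K(q_1w)+Cw^{-\varepsilon_1}\big\}.$$

Hence $\sup_w\mathcal K(w)<\infty$.

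*Step 5: The periodic limit.* In (10), the argument $w-D_{\alpha w}$ is within $w^{2/3}$ of $qw$ with probability $1-O(1/w)$. Step 4 therefore gives $G(w)-G(qw)=O(w^{-\varepsilon_1/3})$. It follows that

$$P(\log w):=\lim_{j\to\infty}G(q^{-j}w)$$

exists and differs from $G(w)$ by $O(w^{-\varepsilon_1/3})$. It is periodic by construction, positive by Step 3 and Hölder continuous by Step 4. ∎

Rules that restore the firm to a fixed level are common in impulse control. Here they lose a factor that is exponential in wealth.

**Corollary 7.1.** *Let $r>R$ and $\pi(w)=z\wedge w$ for a fixed $z\ge0$. There is $\epsilon>0$ such that $V^\pi(w)\ge e^{-(R-\epsilon)w}$ for large $w$.*

*Proof.* For $w\ge z$, (6) gives $V^\pi(w)\ge\mathcal AV^\pi(w,z)$. Thus $U^\pi(w)=e^{Rw}V^\pi(w)$ satisfies $U^\pi(w)\ge e^{R\kappa}\mathbb E_{\mathbb Q}U^\pi(w-D_z)$. Iterate $j=\lfloor w/(2\mathbb E_{\mathbb Q}D_z)\rfloor$ times. With probability tending to one, the resulting random walk stays above $z\vee1$, where $U^\pi\ge U\ge c$. Hence $U^\pi(w)\ge ce^{jR\kappa}$. ∎

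## 8 Oscillation for Large Fees

*Proof of Theorem 5.2.* All constants in this proof are independent of $\kappa$. We estimate

$$N(b)=\log\sup_{w\in\mathbb R}e^{bw}V(w),\qquad0\le b<R.$$

This function is non-decreasing and $N(0)=0$. Define

$$\theta(b)=\frac r{r+\chi(b)},\qquad F(b)=r-\theta(b)(r-b),\qquad g(b)=\frac b{r-b}.$$

Direct calculation gives

$$F'=\theta^2d>0,\qquad F(b)>b\ \ (b<R),\qquad F(R)=R,\qquad F'(R)=q,\qquad g(F(b))=\frac{a(b)}{r-b}.$$

Every point of $[0,R)$ lies on an orbit $b_{j+1}=F(b_j)$ with $b_0\in[0,F(0)]$. Uniformly over these orbits, $R-b_j\asymp q^j$. A subscript $j$ on $a,a',\chi,\theta,d,g$ denotes evaluation at $b_j$. Each of $\chi_j$, $1-\theta_j$ and $d_j-q$ is $O(q^j)$. Set

$$n(b_j)=(r-b_j)\sum_{i<j}g_i.$$

This is well defined because $g(0)=0$, and it satisfies $n(b_{j+1})=\theta_j(n(b_j)+b_j)$. We first prove that, for all large $\kappa$,

$$|N(b)-\kappa n(b)|\le C\kappa^{2/3}\qquad(0\le b<R).\tag{11}$$

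*Step 1: Upper bound.* For all real $x$ and $w$,

$$V(w)\le e^{N(b)+b\kappa-bw-\chi(b)x}+e^{-r(w-x)}.$$

For $0\le x\le w$ this follows from (4), (2) and (1). For $x<0$ the first term alone bounds $V(w)$, and for $x>w$ the second does.

Choose $x$ so that the terms are in the ratio $\theta:(1-\theta)$. Since $\theta\chi=(1-\theta)r$, we obtain

$$N(F(b))\le\theta\big(N(b)+b\kappa\big)-\theta\log\theta-(1-\theta)\log(1-\theta).$$

In particular $N(b_0)\le N(F(0))\le\log2$. The entropy terms have a uniformly bounded sum along the orbit. Hence $N(b_j)\le\kappa n(b_j)+C$.

*Step 2: Lower bound.* Put $x_0=y_0=0$ and $\Delta_0=\kappa^{2/3}$, and define

$$x_{j+1}=\frac{x_j+\kappa}{d_j},\qquad y_{j+1}=y_j+\frac{a_j-b_ja'_j}r\,x_{j+1},\qquad\Delta_{j+1}=\frac{q^{1/3}\Delta_j}{\theta_jd_j}.$$

Concavity gives $a_j-b_ja'_j\ge a(0)>0$. Thus $x_j\asymp y_j\asymp\kappa q^{-j}$ for $j\ge1$, and $\Delta_j\asymp(\kappa q^{-j})^{2/3}$. Put $w_j=x_j+y_j$. We prove by induction that

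$$V(w_j+h)\ge c_j\,e^{-ry_j-b_jh}\qquad(|h|\le\Delta_j)\tag{12}$$

for suitable constants $c_j\le c_B$. For $j=0$ this holds with $c_0=c_Be^{-r\Delta_0}$, by (1).

Assume (12) at $j$, and let $|h|\le\Delta_{j+1}$. Divide $w=w_{j+1}+h$ into

$$y=y_{j+1}+b_{j+1}h/r,\qquad x=w-y.$$

Both parts are positive when $\kappa$ is large. With $\beta_j=1-a'_j$, substitution of the definitions gives

$$w-\kappa-\beta_jx=w_j+\theta_jd_jh,\qquad ry_j+b_j(w-\kappa-w_j)+\chi_jx=ry.\tag{13}$$

Let $\mathcal E=\{|S_{T_x}+\beta_jx|\le(1-q^{1/3})\Delta_j\}$. On $\mathcal E$, the first identity in (13) gives $|w-D_x-w_j|\le\Delta_j$. The induction hypothesis, (2) and the second identity then give

$$\mathcal AV(w,x)\ge c_j\,e^{-ry}\,\mathbb E_{\mathbb Q_{b_j}}[e^{-\chi_jO_x};\mathcal E].$$

By Jensen's and Chebyshev's inequalities and Lemma A(i)–(ii), the last expectation is at least

$$e^{-C\chi_j}-C(\kappa q^{-j})^{-1/3}.$$

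Let $c_{j+1}$ be $c_j$ times this number. Since $B(y)\ge c_Be^{-ry}$, (4) proves (12) at $j+1$. For large $\kappa$ the product of these factors is bounded below, so $\log c_j\ge-C\kappa^{2/3}$.

Finally, $g_{j+1}-(a_j-b_ja'_j)/r=g_jd_j$. Therefore

$$g_{j+1}x_{j+1}-y_{j+1}=g_jx_j-y_j+\kappa g_j.$$

It follows that $b_jw_j-ry_j=(r-b_j)(g_jx_j-y_j)=\kappa n(b_j)$. Taking $h=0$ in (12) completes the proof of (11).

*Step 3: A corner in the limit.* Put

$$\Psi(b)=n(b)+\frac R{\log(1/q)}\log(R-b).$$

This function does not depend on $\kappa$. The map $F$ is smooth and increasing near $0$. For $t$ in a small two-sided neighbourhood of $0$, and $j\ge1$,

$$n(F^j(t))=(r-F^j(t))\Big(g(t^+)+\sum_{i=1}^{j-1}g(F^i(t))\Big).$$

Since $F'(F^i(t))=q+O(q^i)$, the functions $q^{-j}(F^j)'$ converge uniformly. Hence $q^{-j}(R-F^j)$ converges in $C^1$ to a positive function, and $\sum_{i\ge1}(g\circ F^i-g(R))$ converges in $C^1$. The terms of $\Psi(F^j(t))$ that are linear in $j$ cancel, because $(r-R)g(R)=R$. Thus

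$$\lim_{j\to\infty}\Psi(F^j(t))=(r-R)\,g(t^+)+\text{a }C^1\text{ function of }t.$$

This limit has a corner at $0$ and so is not constant. Therefore

$$\omega_0:=\limsup_{b\uparrow R}\Psi(b)-\liminf_{b\uparrow R}\Psi(b)>0.$$

By Theorem 5.1, all limit points of $(R-b)^\gamma e^{N(b)}$ as $b\uparrow R$ lie between $(\gamma/e)^\gamma\min P$ and $(\gamma/e)^\gamma\max P$. By (11), the logarithm of this expression is $\kappa\Psi(b)+O(\kappa^{2/3})$. Hence

$$\log(\max P/\min P)\ge\omega_0\kappa-C\kappa^{2/3}.$$

The theorem follows with $\omega=\omega_0/2$. ∎

## 9 The Critical Case

*Proof of Theorem 5.3.* Put $\nu=R\sqrt{2\kappa/\beta}$ and $k=\beta\nu/(2R)=\sqrt{\beta\kappa/2}$, so that $C_0=c_Ie^\Theta/k$. Fix $A>0$ and let

$$\phi(z)=\log A+\tfrac12\log z+\nu\sqrt z,\qquad f(z)=e^{\phi(z\vee z_1)},$$

where $z_1\ge1$ satisfies $\phi(z_1)\ge0$. We compare $V$ with $v(w)=f(z)e^{-Rw}$, where $z=w\pm K$ and $K$ is a constant. Such a shift does not change the asymptotics of $f$.

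For $y=w-x$, changing measure in the two terms of $\mathcal H$ gives $\mathcal Hv(x,y)/v(w)=I_1+I_2$, where

$$I_1=\frac{e^{R\kappa}\,\mathbb E_{\mathbb Q}[f(z-D_x);T_x\le\sigma_y]}{f(z)},\qquad I_2=\frac{e^{Rx}\,\iota(x,y)}{f(z)},$$

and $\iota(x,y)=\mathbb E_{\widetilde{\mathbb Q}}[e^{-RO'_y};\sigma_y<T_x]$.

Since $\widetilde{\mathbb Q}(T_x<\infty)\to0$, (1) shows that $\iota\to c_I$ as $x,y\to\infty$. It also shows that $\iota\ge c_B/2$ for all $y\ge0$ once $x$ is large. Write $x=(\nu\sqrt z+t)/R$. Then

$$I_2=\frac{\iota\,e^t}{A\sqrt z}.\tag{14}$$

*Step 1: Expansion of $I_1$.* Let $x\ge0$ and $t\le\log z$, so that $x=O(\sqrt z)$. Put $\eta=\phi'(z)$ and $\zeta=D_x-\beta x$. Concavity of $\phi$ gives

$$f(z-D_x)/f(z)\le e^{-\eta D_x}+1.$$

By (2) with $b=R-2\eta$, we have $\mathbb E_{\mathbb Q}e^{-2\eta D_x}\le1$. The ratio is therefore bounded in $L^2(\mathbb Q)$. We may thus discard events whose probability decays faster than every power of $z$.

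By Lemma A(ii), $\{|\zeta|>z^{3/10}\}$ is such an event. If $y\ge z/2$, so is $\{\sigma_y<T_x\}$. To see this, choose $a<R<b$ with $\Lambda(a,b)\le\delta$, which is possible because $\Lambda(R/2,R)<\delta$. The process $e^{(R-a)Z^1-(b-R)Z^2}$ is a $\mathbb Q$-supermartingale, so

$$\mathbb Q(\sigma_y<T_x)\le e^{(R-a)x-(b-R)y}.$$

On $\{|\zeta|\le z^{3/10}\}$, Taylor's formula gives

$$\phi(z-D_x)-\phi(z)=-\eta\beta x-\eta\zeta+\tfrac12\phi''(z)\beta^2x^2+O(z^{-7/10}).$$

Also $\eta^3\mathbb E_{\mathbb Q}|\zeta|^3=O(z^{-3/4})$, and $\mathbb E_{\mathbb Q}\zeta$ is bounded by Lemma A(i) and (iii). Thus, for $y\ge z/2$,

$$\log I_1=R\kappa-\eta\beta x-\eta\,\mathbb E_{\mathbb Q}\zeta+\tfrac12\eta^2\,\mathbb E_{\mathbb Q}\zeta^2+\tfrac12\phi''(z)\beta^2x^2+O(z^{-7/10}).\tag{15}$$

For arbitrary $y\ge0$, the right side remains an upper bound.

The first two terms of (15) sum to $-(k+k_zt)/\sqrt z$, where $k_z=k+\beta/(2R\sqrt z)$. The remaining terms are $O(z^{-1/2})$. Hence, uniformly in the stated range,

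$$\log I_1=\frac{-k_zt+O(1)}{\sqrt z}.\tag{16}$$

For bounded $t$, multiply the third, fourth and fifth terms of (15) by $\sqrt z$. By Lemma A(iii), they converge to

$$-\frac{\nu(\kappa+\beta\bar o)}2,\qquad\frac{\nu^3s^2}{8R},\qquad-\frac{\nu^3\beta^2}{8R^2}.$$

These limits sum to $k\Theta$. Therefore, uniformly for bounded $t$ and $y\ge z/2$,

$$\sqrt z\,(I_1+I_2-1)=k(\Theta-1-t)+\frac{c_I}Ae^t+o(1).\tag{17}$$

The inequality "$\le$" in (17) holds whenever $z,y\to\infty$. The main term in (17) has minimum $k\log(C_0/A)$, attained at $t_A=\log(kA/c_I)$.

*Step 2: Upper bound.* Let $A>C_0$ and $z=w+K$, and take $t=t_A$. If $w\ge0$ and $v(w)<1$, then $Rw>\phi(z)$, and so

$$Ry>\tfrac12\log K+\log A-t_A.$$

For large $K$, both $z$ and $y$ are therefore large at every such $w$, and (17) gives $I_1+I_2\le1$. Also $v\ge1$ on $(-\infty,0)$. Lemma 6.2(i), with $\pi(w)=x\wedge w$, gives $U(w)\le f(w+K)$.

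*Step 3: Lower bound.* We first show that $U(w)\to\infty$. By (1), $\underline U=\liminf U\ge c_B$. For each fixed $x$, (4), (7) and Fatou's lemma give

$$\underline U\ge\min\{e^{R\kappa}\underline U,\ c_Be^{Rx}\}.$$

Letting $x\to\infty$ forces $\underline U=\infty$.

Let $A<C_0$ and $z=w-K$, and now take $v(w)=f(z)e^{-Rw}1_{\{z\ge0\}}$. The indicator affects only an event already discarded in Step 1. We claim that there are $\epsilon,z_0>0$, independent of $K\ge0$, such that

$$I_1+I_2\ge1+\epsilon/\sqrt z\qquad(z\ge z_0,\ 0\le x\le w).$$

For large $z$, the condition $t\le\log z$ implies $y\ge z/2$. Fix a large $t_0$, and consider four ranges.

- If $t<-t_0$, the claim follows from (16).
- If $|t|\le t_0$, it follows from (17).
- If $t_0<t\le\log z$, then $I_1\ge1-(2kt+C)/\sqrt z$ and $I_2\ge c_Be^t/(2A\sqrt z)$. The exponential dominates when $t_0$ is large.
- If $t>\log z$, then $I_2\ge2$ by (14).

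Choose $K$ so large that $U\ge f(z_0)$ on $[K,\infty)$. Lemma 6.2(ii), with $w_0=K+z_0$, gives $U(w)\ge f(w-K)$ for $w\ge K$.

Letting $A\to C_0$ in Steps 2 and 3 proves the theorem. ∎

## 10 The Classical Case

*Proof of Theorem 5.4.* Put $\widetilde U(w)=e^{rw}V(w)$. By (2), $\Gamma(x)\le e^{r\kappa-\chi(r)x}$, so $\Gamma(x_0)<1$ for some $x_0$. Apply Lemma 6.2(i) with $\pi(w)=x_0\wedge w$ and $v=Ke^{-rw}$, where $K=e^{rx_0}/(1-\Gamma(x_0))$. Together with (1), this gives $c_B\le\widetilde U\le K$ on $[0,\infty)$. Let $\underline C$ and $\overline C$ be its lower and upper limits.

With $y=w-x$, Lemma 6.1 gives

$$e^{rw}\psi(x,y)=e^{rx}\,\mathbb E_{\widetilde{\mathbb Q}}[e^{-rO'_y};\sigma_y<T_x]+e^{r\kappa}\,\mathbb E_{\mathbb Q_r}[e^{-\chi(r)(x+O_x)}\widetilde U(w-D_x);T_x\le\sigma_y].\tag{18}$$

The left side is at least $c_Be^{rx}$. In computing $V$ we may therefore restrict $x$ to a fixed interval $[0,\bar x]$.

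The first term of (18) tends to $\ell(x)$, uniformly on bounded sets. Indeed, $Z^1\to+\infty$ under $\widetilde{\mathbb Q}$, so $\widetilde{\mathbb Q}(\sigma_y<T_x<\infty)\to0$ uniformly in $x$. The Markov property and (1) give

$$\mathbb E_{\widetilde{\mathbb Q}}[e^{-rO'_y};\mathcal E]\to c_I\,\widetilde{\mathbb Q}(\mathcal E)$$

for $\mathcal E\in\mathcal F_t$, and hence for all events by approximation. The convergence is uniform over the events $\{T_x=\infty\}$, since the indicators of a nested family are totally bounded in $L^1$.

Under $\mathbb Q_r$, $\sup_{x\le\bar x}|D_x|$ is finite and $\mathbb Q_r(T_{\bar x}\le\sigma_{w-\bar x})\to1$, for every $\bar x$. The second term of (18) therefore lies between $\Gamma(x)\underline C-o(1)$ and $\Gamma(x)\overline C+o(1)$, uniformly on bounded sets. Hence

$$\overline C\le\ell(x)+\Gamma(x)\overline C\ \ \text{for all }x,\qquad\inf_{x\le\bar x}\{\ell(x)-(1-\Gamma(x))\underline C\}\le0.\tag{19}$$

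The first inequality gives $c_B\le\overline C\le C_*<\infty$.

Suppose that $\underline C<C_*$. Since $1-\Gamma\le\ell/C_*$, the expression in braces in (19) is at least $(1-\underline C/C_*)\ell(x)$. Along a minimising sequence we must then have $\ell(x)\to0$, so $\widetilde{\mathbb Q}(T_x<\infty)\to1$. But

$$\Gamma(x)=e^{r\kappa}\,\mathbb E_{\widetilde{\mathbb Q}}[e^{r(x+O_x)};T_x<\infty]\ge e^{r\kappa}\,\widetilde{\mathbb Q}(T_x<\infty).$$

The expression in braces thus has lower limit at least $(e^{r\kappa}-1)\underline C>0$. This contradicts (19). ∎

## 11 Reversible Transfers

*Proof of Theorem 5.5.* For a division $(x,y)$ of $w$, put $\tau=T_x\wedge\sigma_y$ and $W=w+S_\tau-\kappa$. By time $\tau$, either ruin has occurred or a fee has been paid. If the investor waits until $\tau$ and $W\ge0$, one transfer reaches any division of $W$. The proofs of the identity in Lemma 6.1 and of Lemma 6.2(i) therefore apply, with $\mathcal Hv$ replaced by $\mathbb E[e^{-\delta\tau}v(W)]$.

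Writing $U^{\leftrightarrow}(w)=e^{Rw}V^{\leftrightarrow}(w)$ and $\gamma_0=R\kappa/\log2$, we obtain

$$U^{\leftrightarrow}(w)=2^{\gamma_0}\inf_{0\le x\le w}\mathbb E_{\mathbb Q}U^{\leftrightarrow}(W).\tag{20}$$

The variable $W$ equals either $w-D_x$ or $w-D'_y$, where $D'_y=\kappa-S_{\sigma_y}$. Since $m_1,m_2>0$, Lemma A applies to both. Put $t=\log w$.

*Step 1: Upper bound.* Divide $w$ in the ratio $m_1:m_2$. Lemma A(ii) gives $\|W\|_p\le C_p\sqrt w$. Let

$$f(w)=t^{\gamma_0}-t^{\gamma_0-1/2}$$

for large $w$, extended to the left by a constant so that $f$ is non-decreasing and at least $1$. We have $\mathbb Q(W>t\sqrt w)\le Ct^{-2}$ and $\|f(W)\|_2\le Ct^{\gamma_0}$. Hence

$$2^{\gamma_0}\,\mathbb E_{\mathbb Q}f(W)\le2^{\gamma_0}f(t\sqrt w)+Ct^{\gamma_0-1}=f(w)-\big(\sqrt2-1+o(1)\big)t^{\gamma_0-1/2}.$$

For large $K$, the function $Kf(w)e^{-Rw}$ satisfies the hypotheses of Lemma 6.2(i) for this rule. This gives the upper bound.

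*Step 2: Lower bound.* Ruin occurs no later than the first time $w+S<0$. Lemma A(i) therefore gives $U^{\leftrightarrow}\ge c$ on $[0,\infty)$.

Put $z=\sqrt w/t$ and consider any division. Since $W\ge-O_x-O'_y-\kappa$, we have $\mathbb Q(W<-z)\le C/z$. Also $\mathbb Q(|w-D_x|\le z)\le C/t$. This follows from Lemma A(ii) if $\beta x\le w/2$, and from Lemma A(iv) otherwise. The same bound holds for $D'_y$. Hence $\mathbb Q(W\le z)\le C/t$, uniformly over divisions.

Let $\underline U(t)=\inf_{w\ge e^t}U^{\leftrightarrow}(w)$. For all $t$ above a large threshold $t^*$, (20) gives

$$\underline U(t)\ge2^{\gamma_0}(1-C/t)\,\underline U(t/2-\log t).$$

Put $t_0=\log w$ and $t_{i+1}=t_i/2-\log t_i$, and stop at the first $j$ with $t_j\le t^*$. The sum $\sum_{i<j}t_i^{-1}\log t_i$ is uniformly bounded. Thus $\prod_{i<j}(1-C/t_i)\ge c$ and $t^*\ge t_j\ge c\,2^{-j}t_0$. It follows that

$$U^{\leftrightarrow}(w)\ge c\,2^{j\gamma_0}\ge c\,(\log w)^{\gamma_0}.\qquad∎$$

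## 12 Examples

Let $Z^1,Z^2$ be independent Brownian motions with unit variance and drifts $\mu_1,\mu_2>0$, and let $\delta=\lambda=0$. Then $R=\mu_1+\mu_2$, $r=2\mu_2$ and $(m_1,m_2)=(\mu_2,\mu_1)$. There are no overshoots, so $c_I=1$ and $\bar o=0$.

**Example 12.1 (The investor has the larger drift).** If $\mu_2>\mu_1$, Theorem 5.1 applies with

$$\alpha=\frac{\mu_2-\mu_1}{2\mu_2},\qquad q=\frac{\mu_1^2+\mu_2^2}{2\mu_2^2}.$$

For $\mu_1=1$ and $\mu_2=2$, giving the firm a quarter of available wealth is optimal up to a constant factor. In this case

$$V(w)\sim P(\log w)\,w^{3\kappa/\log(8/5)}e^{-3w},\qquad V^{\leftrightarrow}(w)\asymp(\log w)^{3\kappa/\log2}e^{-3w}.$$

The merged entity has ruin probability exactly $e^{-3w}$.

**Example 12.2 (Equal drifts).** If $\mu_1=\mu_2=\mu$, then $\beta=2$, $s^2=2/\mu$ and $\Theta=-\mu\kappa$. Theorem 5.3 gives

$$V(w)\sim\sqrt{w/\kappa}\;\exp\big(-2\mu w+2\mu\sqrt{\kappa w}-\mu\kappa\big).$$

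**Example 12.3 (The firm has the larger drift).** If $\mu_1>\mu_2$, Theorem 5.4 gives

$$e^{2\mu_2w}V(w)\to\inf_{x>\mu_2\kappa/(\mu_1-\mu_2)}\frac{e^{2\mu_2x}(1-e^{-2\mu_1x})}{1-e^{2\mu_2\kappa-2(\mu_1-\mu_2)x}}.$$

## Appendix

The following estimates are standard in kind. We include a proof because their uniformity is needed.

**Lemma A.** *Work under $\mathbb Q^{a,b}$, where $\Lambda(a,b)=\delta$.*

*(i) Suppose that $L\in\{Z^1,Z^2,S\}$ has negative mean. Every moment of its overshoot below $-x$ is bounded uniformly in $x\ge0$. The overshoot converges in law as $x\to\infty$.*

*(ii) Suppose that $\partial_a\Lambda(a,b)>0$, and put $\hat\beta=1+\partial_b\Lambda(a,b)/\partial_a\Lambda(a,b)$. For $p\ge2$ and $x,h\ge0$,*

$$\|S_{T_x}+\hat\beta x\|_p\le C_p\sqrt{1+x},\qquad\|S_{T_{x+h}}-S_{T_x}+\hat\beta h\|_p\le C_p\sqrt{1+h}.$$

*(iii) Under $\mathbb Q$ with $m_1>0$, the variable $\zeta=D_x-\beta x$ satisfies $\mathbb E_{\mathbb Q}\zeta=\kappa+\beta\,\mathbb E_{\mathbb Q}O_x$ and $\mathbb E_{\mathbb Q}\zeta^2/x\to s^2$, with $s^2$ as in Theorem 5.3.*

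*(iv) Under $\mathbb Q$ with $m_1>0$, let $x\ge1$, $h\ge0$ and $z\in\mathbb R$. The laws of $D_x$ and $D_{x+h}-z$ differ in total variation by at most $C(1+h+|z|)/\sqrt x$. For every interval $J$, $\mathbb Q(D_x\in J)\le C(1+|J|)/\sqrt x$.*

*The bounds in (i) and (ii) do not depend on $\kappa$. They are uniform on compact sets of $(a,b)$ that satisfy the hypotheses. All statements also hold with the coordinates interchanged.*

*Proof.* (i) By A.2, $L$ has exponential moments near zero under $\mathbb Q^{a,b}$. Chernoff's bound gives $\mathbb Q^{a,b}(L_t\ge-x)\le e^{cx-c't}$. The passage time therefore has $p$th moment $O((1+x)^p)$. By the strong Markov property, the expected time spent in any unit interval is also uniformly bounded.

Let $\Pi$ be the Lévy measure of $L$. For $z\ge1$, the compensation formula bounds the probability that the overshoot exceeds $z$ by

$$C\sum_{i\ge0}\Pi\big((-\infty,-z-i)\big)\le Ce^{-cz}.$$

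These bounds are locally uniform in $(a,b)$. The overshoot of a non-lattice subordinator with finite mean converges in law [BHS]. We apply this to the descending ladder height process of $L$, which is non-lattice by A.1.

(ii) The process $M=S-\hat\beta Z^1$ is a centred Lévy process with moments of all orders, and $S_{T_x}+\hat\beta x=M_{T_x}-\hat\beta O_x$. The Burkholder–Davis–Gundy inequality, in Kunita's form for jump martingales, gives

$$\mathbb E|M_{T_x}|^p\le C_p\big(\mathbb ET_x^{p/2}+\mathbb ET_x\big).$$

This and (i) prove the first bound. For the second, restart at $T_x$. The remaining distance is $(h-O_x)^+$, which differs from $h$ by at most $O_x$.

(iii) We have $\zeta=\kappa-M_{T_x}+\beta O_x$. Wald's identities give

$$\mathbb E_{\mathbb Q}T_x=\frac{x+\mathbb E_{\mathbb Q}O_x}{m_1},\qquad\mathbb E_{\mathbb Q}M_{T_x}=0,\qquad\mathbb E_{\mathbb Q}M_{T_x}^2=m_1s^2\,\mathbb E_{\mathbb Q}T_x.$$

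The claim follows from these and (i).

(iv) By A.1, we may write $Z^2=\hat Z^2+\varsigma\Xi$. Here $\varsigma>0$ and $\Xi$ is a Brownian motion independent of $(Z^1,\hat Z^2)$. Condition on $Z^1$, $\hat Z^2$ and $\Xi_{T_{x+h}}-\Xi_{T_x}$. Then $D_x$ is Gaussian with variance $\varsigma^2T_x$, and $D_{x+h}-D_x$ is known.

Doob's inequality gives $\mathbb Q(T_x<x/(2m_1))\le C/x$. Outside this event, the conditional density of $D_x$ is at most $C/\sqrt x$. The conditional total variation distance is at most $C|D_{x+h}-D_x-z|/\sqrt x$. Take expectations and use (ii). ∎

## References

[B] J. Bartroff. Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* 25 (2006). arXiv:1105.2322.

[BD] J. Bertoin and R. A. Doney. Cramér's estimate for Lévy processes. *Statistics & Probability Letters* 21 (1994).

[BHS] J. Bertoin, K. van Harn and F. W. Steutel. Renewal theory and level passage by subordinators. *Statistics & Probability Letters* 45 (1999).

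[BZ] E. Bayraktar and Y. Zhang. Stochastic Perron's method for the probability of lifetime ruin problem under transaction costs. *SIAM Journal on Control and Optimization* 53 (2015).

[CD] L. Campi and D. De Santis. Nonzero-sum stochastic differential games between an impulse controller and a stopper. *Journal of Optimization Theory and Applications* 186 (2020). arXiv:1904.00059.

[GGS] J. Gaier, P. Grandits and W. Schachermayer. Asymptotic ruin probabilities and optimal investment. *Annals of Applied Probability* 13 (2003).

[HS] C. Hipp and H. Schmidli. Asymptotics of ruin probabilities for controlled risk processes in the small claims case. *Scandinavian Actuarial Journal* (2004).

[IB] J. Ivanovs and O. Boxma. A bivariate risk model with mutual deficit coverage. *Insurance: Mathematics and Economics* 64 (2015). arXiv:1501.02927.

[K] A. E. Kyprianou. *Fluctuations of Lévy Processes with Applications*. Second edition, Springer, 2014.

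[LT] S. Luo and M. Taksar. Minimal cost of a Brownian risk without ruin. *Insurance: Mathematics and Economics* 51 (2012). arXiv:1112.4005.

[M] D. Mguni. Optimal capital injections with the risk of ruin: a stochastic differential game of impulse control and stopping approach. arXiv:1805.01578 (2018).

[Y] V. R. Young. Optimal investment strategy to minimize the probability of lifetime ruin. *North American Actuarial Journal* 8 (2004).
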